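# A short convergence analysis of RASPEN in terms of the skeleton error

Claude

*Autonomous unpublished manuscript*

**Abstract:** RASPEN applies Newton's method to the fixed point equation of the nonlinear restricted additive Schwarz iteration. Ettaouchi, Giraud, Kruse and Tardieu [6] proved that a sufficiently small error on the skeleton of the decomposition controls the next error on the whole domain. The bound is a contraction, and it is quadratic if the Newton map is twice differentiable at the solution. Under a further nondegeneracy condition, the error outside the skeleton satisfies a quadratic lower bound. We give a short, self-contained proof of these results in the same local setting: the residual is continuously differentiable, and the iterate lies in a ball around the solution on which the local corrections and the Newton step are defined. The proof consists of one exact error formula and one Taylor expansion. It recovers the constants and radii of [6], and the contraction no longer requires the Newton map to be continuously differentiable.

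**Key-words:** Newton's method, nonlinear preconditioning, restricted additive Schwarz, substructuring

## 1. Introduction.

Discretized nonlinear partial differential equations are commonly solved by Newton's method, whose fast convergence is in general only local. Nonlinear preconditioning replaces the discrete system with another one that has the same solution and is easier for Newton's method. Overlapping domain decomposition is a natural source of such systems. The nonlinear additive Schwarz iteration was analyzed in [5] and used as a preconditioner in the ASPIN method of [1]. Its restricted version, combined with the exact Jacobian, is the RASPEN method of [4].

A Schwarz step reads the current iterate only on the artificial boundaries of the subdomains, which form the skeleton. Chaouqui, Gander, Kumbhar and Vanzan [3] used this fact to define the substructured method SRASPEN, and showed that its iterates are the skeleton values of the RASPEN iterates. That equivalence does not estimate the remaining unknowns. Ettaouchi, Giraud, Kruse and Tardieu supplied the estimates in Theorems 3.5 and 3.6 of [6], which bound the full error after one step by the skeleton error before it. Their proof first establishes invariance properties of the local corrections, of the preconditioned function, and of the Newton map and its derivatives. It then adapts an integral remainder argument from [7]. Outside domain decomposition, a related observation is due to Casella and Bachmann [2]: Newton iterates do not depend on the initial values of unknowns that enter a system linearly.

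In this work, we derive the theorems of [6] from a formula for the new error in which only the old skeleton error appears. The contraction can be read from this formula, and both quadratic bounds follow from a single expansion at the solution. The theorems, the ghost subspace and the invariance of the Newton map are due to [6]. Our contribution is the shorter proof, which uses no result of [2, 3, 6].

Section 2 defines RASPEN and states the standing assumptions. Section 3 proves the error formula and the convergence theorems, compares the argument with the original one, and treats the substructured method.

## 2. Nonlinear Restricted Schwarz Method.

**2.1. Model Problem.** Let $V$ be a finite-dimensional real space, typically a finite element space, with any inner product and the induced norm $\|\cdot\|$. We consider a continuously differentiable residual $F:V\to V$ and a solution $u^*$ of $F(u^*)=0$.

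**2.2. Subdomains and Local Corrections.** For $1\le i\le N$, let $V_i$ and $V_i^0$ be the spaces attached to the $i$-th overlapping and nonoverlapping subdomains. The linear restrictions from $V$ to these spaces are denoted by $R_i,R_i^0$, and the prolongations by $P_i,P_i^0$. The nonoverlapping subdomains form a partition, so that

$$
\sum_{i=1}^N P_i^0R_i^0=I. \tag{2.1}
$$

We assume that each $R_i\,dF(u^*)P_i$ is invertible. The implicit function theorem then provides, on an open ball $U=\mathcal B(u^*,r^*)$, continuously differentiable corrections $C_i:U\to V_i$ such that

$$
R_iF\big(u-P_iC_i(u)\big)=0,\qquad C_i(u^*)=0.
$$

**2.3. Acceleration by Newton (RASPEN).** With $C_i^0=R_i^0P_iC_i$, the preconditioned function and its Newton map are

$$
\mathcal F(u)=\sum_{i=1}^N P_i^0C_i^0(u),\qquad \Phi(u)=u-d\mathcal F(u)^{-1}\mathcal F(u). \tag{2.2}
$$

For $\Phi$ to be defined on $U$, as it is in [6], we assume that $d\mathcal F(u)$ is invertible for every $u\in U$. RASPEN is the iteration $u^{(k+1)}=\Phi(u^{(k)})$. The assumptions of this section hold throughout the paper.

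## 3. Convergence Analysis.

Following [6], we represent the skeleton by the ghost subspace

$$
V^{(g)}=\sum_{i=1}^N L_i^\perp,\qquad L_i=\left\{w\in V\ \middle|\ \big(R_i^0-dC_i^0(v)\big)w=0\ \text{ for all } v\in U\right\}.
$$

The orthogonal projection $\Pi_g$ onto $V^{(g)}$ has kernel $\bigcap_i L_i$. For $u\in U$, we write

$$
e=u-u^*,\qquad x=\Pi_g e
$$

for the full error and the skeleton error. The vector $x$ is denoted by $u-\mathcal V_*^{(g)}(u)$ in [6]. Finally, on the ball $B=\mathcal B(0,r^*)$, we set

$$
G(h)=h-\mathcal F(u^*+h).
$$

This is the error after one unaccelerated Schwarz step from $u^*+h$. The map $G$ is continuously differentiable, and $G(0)=0$.

**3.1. Error estimates for RASPEN.** We start by computing the error after one Newton step.

**LEMMA 3.1.** *For every $u\in U$,*

$$
\Phi(u)-u^*=\big(I-dG(x)\big)^{-1}\big(G(x)-dG(x)\,x\big). \tag{3.1}
$$

*In particular, $\Phi(u)=\Phi(u^*+x)$.*

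*Proof.* By (2.1) and (2.2), for every $h\in B$,

$$
dG(h)=\sum_{i=1}^N P_i^0\big(R_i^0-dC_i^0(u^*+h)\big)\quad\text{vanishes on }\ker\Pi_g. \tag{3.2}
$$

Since $\|x\|\le\|e\|$, the segment $[x,e]$ lies in $B$. Its direction is in $\ker\Pi_g$, so $G$ is constant on it. Hence $G=G\circ\Pi_g$ on $B$, and the chain rule and (3.2) give $dG(e)=dG(x)\Pi_g=dG(x)$. By the definition of $\Phi$,

$$
\big(I-dG(e)\big)\big(\Phi(u)-u^*\big)=d\mathcal F(u)\,e-\mathcal F(u)=G(e)-dG(e)\,e.
$$

We have just shown that $G(e)$, $dG(e)$ and $dG(e)e$ are unchanged when $e$ is replaced by $x$, which proves (3.1). The last assertion holds because $u$ and $u^*+x\in U$ have the same skeleton error. □

The last factor in (3.1) is a linearization error. This gives the contraction result, Theorem 3.5 of [6], without its hypothesis that $\Phi$ be continuously differentiable.

**THEOREM 3.2.** *For every $0<c<1$, there exists $r_c>0$ such that*

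$$
\|\Phi(u)-u^*\|\le c\,\|x\|\qquad\text{for all } u\in U\text{ with }\|x\|<r_c. \tag{3.3}
$$

*Moreover, $\Phi(u^*)=u^*$ and $d\Phi(u^*)=0$.*

*Proof.* As $x\to0$, both $G(x)$ and $dG(x)x$ equal $dG(0)x+o(\|x\|)$, while $(I-dG(x))^{-1}$ tends to $d\mathcal F(u^*)^{-1}$. The right-hand side of (3.1) is therefore $o(\|x\|)$. This proves (3.3) and, since $\|x\|\le\|u-u^*\|$, the last assertion. □

We next prove the asymptotic result, Theorem 3.6 of [6].

**THEOREM 3.3.** *If $\Phi$ is twice Fréchet-differentiable at $u^*$, there exist $\beta>0$ and $r>0$ such that*

$$
\|\Phi(u)-u^*\|\le\beta\,\|x\|^2\qquad\text{for all } u\in U\text{ with }\|x\|<r. \tag{3.4}
$$

*If, in addition,*

$$
(I-\Pi_g)\,d^{(2)}\Phi(u^*)(h)(h)\ne0\qquad\text{for all } h\in V^{(g)}\setminus\{0\}, \tag{3.5}
$$

*then $\beta$, $r$ and some $\alpha\in\,]0,\beta[$ can be chosen so that, for the same $u$, we also have*

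$$
\|(I-\Pi_g)(\Phi(u)-u^*)\|\ge\alpha\,\|x\|^2. \tag{3.6}
$$

*Proof.* We may assume $V^{(g)}\neq\{0\}$, since otherwise $x=0$ and $\Phi\equiv u^*$. Put $Q(h)=\frac12 d^{(2)}\Phi(u^*)(h)(h)$. On the unit sphere of $V^{(g)}$, which is compact, let $M$ be the maximum of $\|Q\|$ and $m$ the minimum of $\|(I-\Pi_g)Q\|$.

Fix $\epsilon>0$. We know that $\Phi(u)=\Phi(u^*+x)$, $\Phi(u^*)=u^*$ and $d\Phi(u^*)=0$. Taylor's formula at $u^*$ thus gives $r>0$ such that

$$
\|\Phi(u)-u^*-Q(x)\|\le\epsilon\|x\|^2\qquad\text{whenever }\|x\|<r. \tag{3.7}
$$

As $\|I-\Pi_g\|\le1$, the triangle inequality yields

$$
(m-\epsilon)\|x\|^2\le\|(I-\Pi_g)(\Phi(u)-u^*)\|\le\|\Phi(u)-u^*\|\le(M+\epsilon)\|x\|^2.
$$

This proves (3.4) with $\beta=M+\epsilon$. Under (3.5) we have $m>0$, and we take $\epsilon<m$ and $\alpha=m-\epsilon$. □

**Remark 1.** *The constants and radii of [6] are preserved.* If $\|d\Phi\|\le c$ on $\mathcal B(u^*,r_c)\subset U$, which is how $r_c$ is chosen in [6], then the mean value inequality on $[u^*,u^*+x]$ gives (3.3) with that radius.

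In (3.7), one may take any $r\le r^*$ such that $\|d\Phi(u^*+h)-d^{(2)}\Phi(u^*)(h)\|\le2\epsilon\|h\|$ for $\|h\|<r$. Such an $r$ exists by the definition of the second derivative. The derivative of $t\mapsto\Phi(u^*+tx)-t^2Q(x)$ then has norm at most $2\epsilon t\|x\|^2$, so its increment over $[0,1]$ has norm at most $\epsilon\|x\|^2$. This is also the whole proof of the Taylor formula used above. The choice $\epsilon=m/2$ gives the $\alpha$ and $r$ of [6], with a $\beta$ that is no larger. Taking $u=u^*+th$ with $h\in V^{(g)}$ and $t\to0$ shows that no $\beta<M$ and no $\alpha>m$ is admissible.

We now apply Theorem 3.3 to the sequence of iterates, which gives Corollary 3.7 of [6]. We write $e_k=u^{(k)}-u^*$, $x_k=\Pi_ge_k$ and, when $e_k\ne0$, $\gamma_k=\|x_k\|/\|e_k\|$.

**COROLLARY 3.4.** *Let $\Phi$ be twice Fréchet-differentiable at $u^*$, and take the constants of Theorem 3.3. If $u^{(0)}\in U$ and $\|x_0\|<\min(r,1/\beta)$, then the RASPEN iterates stay in $U$ and converge to $u^*$. As long as $e_k\neq0$,*

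$$
\|e_{k+1}\|\le\beta\|x_k\|^2=\beta\gamma_k^2\|e_k\|^2.
$$

*Under (3.5), we also have $\gamma_k\le\sqrt{1-(\alpha/\beta)^2}$ for every $k\ge1$ with $e_k\ne0$.*

*Proof.* Let $\theta=\beta\|x_0\|<1$. If $u^{(k)}\in U$ and $\|x_k\|\le\|x_0\|$, then (3.4) gives

$$
\|x_{k+1}\|\le\|e_{k+1}\|\le\beta\|x_k\|^2\le\theta\|x_k\|\le\theta\|e_k\|.
$$

The first assertions follow by induction. For the last one, $e_k\ne0$ forces $x_{k-1}\ne0$. Pythagoras' theorem, with (3.4) and (3.6) at $u^{(k-1)}$, then gives

$$
1-\gamma_k^2=\frac{\|(I-\Pi_g)e_k\|^2}{\|e_k\|^2}\ge\frac{\alpha^2}{\beta^2}.\qquad\square
$$

**Discussion:**

The analysis in [6] compares $u$ with $u-x$, the point obtained by making the skeleton values exact. The segment $[u-x,u]$ need not approach $u^*$ as $x\to0$, so a Taylor expansion at $u^*$ does not apply to it directly. For this reason, [6] proves that the derivatives of $\Phi$ are invariant under translations in $\ker\Pi_g$, at the end of four preparatory statements (Lemmas 3.1 and 3.2, Corollary 3.3 and Theorem 3.4 there). The derivatives are then transported inside a mean value estimate and two integral estimates, one for each inequality.

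Here we compare $u$ with $u^*+x$, the point obtained by making all the other values exact. This point is at distance $\|x\|$ from the solution and has the same Newton iterate as $u$. That equality is the order zero case of Theorem 3.4 in [6], and we obtain it from (3.1) without expanding the individual corrections. No derivative of $\Phi$ has to be transported, and the upper and lower quadratic bounds come from the same expansion. Formula (3.1) also proves $d\Phi(u^*)=0$, which [6] takes as a known property of Newton's method.

**3.2. Recovering the iterates from SRASPEN.** Property (3.2) also gives Propositions 3.8–3.10 of [6], which justify the modified SRASPEN algorithm proposed there. For completeness, we include a condensed form of their computation. The equality of the skeleton updates goes back to [3].

**PROPOSITION 3.5.** *Let $v\in U$ and $J=d\mathcal F(v)$. The substructured Newton equation $\Pi_gJd_g=-\Pi_g\mathcal F(v)$ has a unique solution $d_g\in V^{(g)}$, and*

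$$
d_g=\Pi_g\big(\Phi(v)-v\big),\qquad \Phi(v)=v+d_g-\mathcal F(v)-Jd_g.
$$

*Proof.* By (3.2), $J$ is the identity on $\ker\Pi_g$, so $\Pi_gJ=\Pi_gJ\Pi_g$. Since $J$ is invertible, $\Pi_gJ$ therefore maps $V^{(g)}$ onto itself, hence bijectively. The step $d=\Phi(v)-v$ satisfies $Jd=-\mathcal F(v)$, so the unique solution is $d_g=\Pi_gd$. Finally, $d-d_g=J(d-d_g)=-\mathcal F(v)-Jd_g$. □

The second identity is the volume update in Algorithm 1 of [6]. With exact solves and the same initial guess, that algorithm thus reproduces the RASPEN iterates as long as they lie in $U$.

## 4. Conclusion.

Under the assumptions of Section 2, the error after one RASPEN step is the explicit function (3.1) of the previous skeleton error. This function vanishes to first order at the origin, which gives the contraction theorem of [6]. When the Newton map is twice differentiable at the solution, the second order term gives the quadratic upper bound and, under (3.5), the lower bound outside the skeleton. As in [6], the estimates are local, and their constants may depend on the mesh and on the decomposition.
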